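# The Price of Thresholds in Multi-criteria Maximin Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated trials in an unknown, finite, acyclic decision problem in which an opponent selects both the next state and a $d$-dimensional reinforcement. Returns are compared lexicographically after their first $\tau<d$ components have been cut at given thresholds. The learner is told an aspiration level that some policy can guarantee, and we count the trials that fall below it. For fixed $d$, integer reinforcements of magnitude at most $K$, two actions and at most $d\log_2K$ states, the best possible worst-case expected number of failures is $K^{\min\{d,2\tau\}+o(1)}$. Hence, once half of the criteria have thresholds, no learner has a better exponent than one that records every possible reinforcement vector. Without thresholds, a randomized learner has a failure bound polynomial in the numbers of states and actions and independent of both $d$ and $K$, while optimistic adaptive real-time dynamic programming can still fail $K^{d-o(1)}$ times. The bounds concern failures, not computation time.

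## 1 Introduction

Requirements on an agent often come in order of importance, and the important ones often only need to be met. Consider a courier robot. It must finish its round with a prescribed battery reserve. Subject to this it should deliver as many parcels as it can, and subject to that it should be quick. Traffic and customers influence all three quantities in ways that the robot neither knows nor controls. Its owner knows a standard of service that can always be achieved, and wants to know how many rounds will be substandard while the robot learns.

Gábor et al. [1998] introduced reinforcement learning with ordered criteria of this kind. They used two orderings. In their game-playing experiments returns are compared *lexicographically*. In their motivating example, where an animal must eat enough while guarding its food, the main criterion is first *cut at a critical level*, so that a surplus has no value. Both orderings are treated within one framework. For worst-case (maximin) problems they found an obstacle to extending the Q-hat algorithm of Heger [1994], and proposed learning the model instead, by adaptive real-time dynamic programming (ARTDP) [Barto et al., 1995]. The number of games lost during learning was measured, but not bounded.

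In this article we ask how far one can improve on learning the model. If reinforcements are integer vectors in $[-K,K]^d$, recording all outcomes costs at most $(2K+1)^d$ failures per transition. We show that when the first $\tau$ criteria have thresholds and there are logarithmically many states, the best exponent of $K$ is exactly

$$\min\{d,\,2\tau\}.$$

So the two orderings behave very differently. The plain lexicographic ordering has exponent zero for every $d$, although optimistic ARTDP does not achieve this. A single threshold on one of two criteria already gives the full exponent two. The factor 2 in the formula does not come from the size of the model, because only $(2K+1)^\tau$ outcomes per transition matter for worst-case planning. It comes from opponents who do not always select these outcomes.

Lexicographic learning algorithms with convergence guarantees were developed further by Skalse et al. [2022]. Vamplew et al. [2011] and Tercan and Prabhu [2024] exhibited shortcomings of thresholded Q-learning. Those examples concern particular algorithms, whereas our lower bound holds for every learner. When the model is known, several simultaneous resource constraints make games harder and require policies with memory [Chatterjee et al., 2010].

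The losses incurred while learning a zero-sum game were studied by Conitzer and Sandholm [2003]. For scalar Markov games, regret relative to the value of the game was bounded by Tian et al. [2021], Appel and Kosoy [2025] and Liu et al. [2026]. Yu et al. [2021] steer the *average* vector return towards a target set. In these regret and averaging results good trials can compensate for bad ones, so the number of bad trials is not bounded. We know of no earlier determination of this number for thresholded criteria.

Some of our tools are borrowed. The probabilistic part of the lower bound is in the spirit of the game-tree bounds of Saks and Wigderson [1986]. The new part is a way of fitting a large game tree into few states by means of thresholds. The upper bound combines halving [Littlestone, 1988] with $\epsilon$-nets [Haussler and Welzl, 1987]. It counts sign patterns as in Goldberg and Jerrum [1995], along a shallow parallel computation as in Megiddo [1983].

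Section 2 defines the problem and states the results. Learning algorithms and the example for ARTDP are given in Section 3, the lower bound in Section 4, and conclusions in Section 5.

## 2 Ordinal maximin problems

A *problem* has a set $X$ of $S$ states, one of which is the start state, and an additional terminal state $\bot$. Each state has between one and $A$ feasible actions, where $A\ge2$. Each feasible pair $(x,a)$ has a finite nonempty set of *outcomes*

$$T(x,a)\subset \mathbf R^d\times(X\cup\{\bot\}).$$

When the learner takes action $a$ in state $x$, the opponent selects some $(r,y)\in T(x,a)$. The learner observes the reinforcement $r$ and moves to $y$. We call $(x,a,y)$ a *transition* if $(r,y)\in T(x,a)$ for some $r$. The transitions are assumed to form an acyclic graph, so their number $E$ is at most $S^2A$. A *trial* runs from the start state to $\bot$, and its *return* is the sum of its reinforcements.

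Fix $0\le\tau<d$ and an *aspiration level* $c\in\mathbf R^d$. Returns $g$ are ranked by the lexicographic order of

$$\big(\min(g_1,c_1),\dots,\min(g_\tau,c_\tau),\,g_{\tau+1},\dots,g_d\big).$$

Note that we cut the return itself. We do not use the recursive approximation to the cut that Gábor et al. [1998] also consider.

Call the first $\tau$ components of a vector its *head* and the others its *tail*. Write $g\succeq g'$ if the head of $g$ is componentwise at least that of $g'$ and the tail of $g$ is lexicographically at least that of $g'$. A cut component never exceeds its threshold, so $g$ ranks at least as high as $c$ exactly when $g\succeq c$. Otherwise the trial is a *failure*.

We always assume that $c$ is *attainable*: some deterministic policy, which may depend on the history of the trial, never fails.

The learner knows the states, the feasible actions, $c$, $\tau$ and the range bound $K$ used below, but not the outcome sets. It may randomize, and it plays infinitely many trials. The opponent may use the whole past, including the current action. We are interested in the expected total number of failures.

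**Theorem 2.1** *Let $1\le\tau<d$, $D=\min\{d,2\tau\}$ and $K\ge2^{36}d$. For every learner there is a problem with at most $\tau\log_2K$ states, $A=2$, $E\le2S$, integer reinforcements in $[-K,K]^d$ and attainable aspiration level $0$, together with an opponent, for which the expected number of failures is at least*

$$\left(\frac{K}{d\,2^{7\sqrt{\log_2K}}}\right)^{D}.$$

**Theorem 2.2** *Let $c$ be attainable.*

(a) *If the reinforcements are integer vectors in $[-K,K]^d$, a deterministic learner fails at most $E(2K+1)^d$ times.*

(b) *Suppose only that the heads are integer vectors in $[-K,K]^\tau$. The tails may be arbitrary real vectors. Put $M=E(2K+1)^\tau$ and $N=S(2SK+1)^\tau$. A randomized learner has*

$$O\big(MN\log A\,\log^2(2MN)\big)$$

*expected failures, with an absolute constant. For $\tau=0$ this is $O(ES\log A\log^2(2ES))$, whatever the number of criteria and the size of the reinforcements.*

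**Corollary 2.3** *Fix $0\le\tau<d$. Over problems with at most $d\log_2K$ states, $A=2$, integer reinforcements in $[-K,K]^d$ and an attainable aspiration level, the best worst-case expected number of failures is $K^{\min\{d,2\tau\}+o(1)}$ as $K\to\infty$.*

Indeed, on this class the two upper bounds are $K^{d+o(1)}$ and $K^{2\tau+o(1)}$. Theorem 2.1 gives the lower bound for $\tau\ge1$. For $\tau=0$, a single state with one good and one bad action forces $1/2$ expected failures.

## 3 Learning satisfactory policies

We start with learning the model. The learner records every outcome it has seen. In the *recorded problem* only these outcomes can occur, and an untried action counts as an immediate success. A policy attaining $c$ in the true problem also attains it in the recorded one. In each trial the learner follows some policy that attains $c$ in the recorded problem, and it acts arbitrarily once a new outcome appears. Every failed trial then contains a new outcome. There are at most $E(2K+1)^d$ outcomes, which proves Theorem 2.2(a).

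The same argument shows where the difficulty lies. If the reinforcement is a function of the transition, there are at most $E$ failures. If the opponent always selects the least tail available for the chosen transition and head, there are at most $E(2K+1)^\tau$.

The learner of Theorem 2.2(b) works with *tables*. A table assigns a feasible action to each pair $(x,s)$, where $x$ is a state and $s\in\{-SK,\dots,SK\}^\tau$ is the head accumulated so far. There are at most $A^N$ tables.

Some table attains $c$. To see this, let $v(\bot,s)=0$ if $s$ meets the thresholds and $v(\bot,s)=-\infty$ otherwise. On the other reachable pairs put

$$v(x,s)=\max_a\ \min_{(r,y)\in T(x,a)}\big\{r_{\rm tail}+v(y,s+r_{\rm head})\big\},$$

with lexicographic maximum and minimum. By backward induction, attainability means that the value at the start is at least $c_{\rm tail}$. A table of maximizing actions guarantees this value.

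A *link* is a transition together with the head of one of its reinforcements. For each link it has seen, the learner stores the least tail seen with it. A table is *refuted* if some complete trial follows the table, uses only seen links with their stored tails, and fails. The other tables are *live*. The algorithm is:

> Draw a live table uniformly at random. Follow it until a trial fails, then draw again.

A table that attains $c$ is never refuted, since stored outcomes are true outcomes. A table that has failed is refuted, and a refuted table stays refuted. In the Appendix we show that $O(M\log^2(2MN))$ expected failures halve the number of live tables, which gives Theorem 2.2(b).

For $\tau=0$ it is natural to ask whether ARTDP does as well. By *optimistic ARTDP* we mean the learner that stores the least reinforcement seen on each transition and gives untried actions the value $+\infty$. It computes the lexicographic maximin values $\hat v$ and $\hat Q$ of this model exactly, and acts greedily.

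We need an encoding that will be used again in Section 4. For $0\le t<2^{e\beta}$, let $\psi_{e,\beta}(t)\in\mathbf Z^e$ list the digits of $t$ in base $2^\beta$, most significant first. This map is strictly increasing for the lexicographic order. It is also additive on integers whose binary expansions have no 1 in common.

**Proposition 3.1** *Let $\tau=0$, let $d,\beta\ge1$ be integers, and put $n=d\beta$ and $K=(n+1)2^\beta$. There is a problem with $n+1$ states, $A=2$, integer reinforcements in $[-K,K]^d$ and attainable aspiration level $0$ on which an opponent makes optimistic ARTDP fail at least $(K/(n+1))^d-1$ times, however ties are broken.*

*Proof.* Write $\psi=\psi_{d,\beta}$ and $\delta=(0,\dots,0,1)$. For $0\le t<2^n$, let $t_i$ be the bit of $t$ of weight $2^{i-1}$, and set

$$w_i=(n+1)\psi(2^{i-1}),\qquad \alpha_i(t)=-(n+1)\,\psi\big(2^i\lfloor t/2^i\rfloor\big)+(n-i)\delta .$$

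Each $\alpha_i$ is nonincreasing in $t$, and

$$t_iw_i+\alpha_{i-1}(t)=\alpha_i(t)+\delta\qquad(1\le i\le n).\tag{1}$$

The states are $x_n,\dots,x_0$, and trials start at $x_n$. At $x_i$ with $i\ge1$, action 0 has the single outcome $(0,x_{i-1})$. Action 1 has the outcome $(w_i,x_{i-1})$ and all the outcomes $(\alpha_i(t),\bot)$. The only action at $x_0$ has all the outcomes $(\alpha_0(t),\bot)$. By (1) with $t=2^n-1$, always taking action 1 attains $0$.

The opponent keeps a counter $t$, initially zero, and plays as follows while $t<2^n-1$. After action 1 at $x_i$, it ends the trial with $\alpha_i(t)$ if this vector has not yet been shown there, and otherwise continues. At $x_0$ it pays $\alpha_0(t+1)$ and increases $t$. For each value of $t$, at most $n$ trials end before reaching $x_0$.

Every terminal reinforcement already shown at $x_i$ is at least $\alpha_i(t)$. Hence (1) and induction on $i$ give $\hat v(x_i)\ge\alpha_i(t)$.

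Suppose a trial reaches $x_0$, and let its actions be the bits of the integer $s$. If $s>t$, then $s_i=1$ and $t_i=0$ for some $i$. The opponent continued at $x_i$, so $\alpha_i(t)$ had already been shown there. Therefore

$$\hat Q(x_i,1)\le\alpha_i(t)<\alpha_{i-1}(t)\le\hat Q(x_i,0),$$

which contradicts greediness. Thus $s\le t$, and the return is

$$(n+1)\big(\psi(s)-\psi(t+1)\big)+n\delta\le-\delta.$$

So each of the $2^n-1$ increases of the counter comes with a failure. ∎

On these problems the learner of Theorem 2.2(b) has $O(n^2\log^2(2n))$ expected failures, compared with at least $2^n-1$ for ARTDP.

## 4 A hard family of problems

Here we prove Theorem 2.1. The accumulated reinforcement will record a position in a large game tree, and the opponent will be able to make the learner fail at wrong positions. The obstacle is monotonicity: a vector that dominates a winning vector is itself winning. At most $(2K+1)^\tau$ vectors in the range are pairwise incomparable, and we need about $K^D$ positions. We therefore allow comparable positions, but arrange that the opponent can always intervene before a harmful comparison arises.

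### 4.1 The tree and its encoding

Let $b\ge4$ and $L\ge1$ be integers, to be chosen at the end. Put

$$e=D-\tau,\qquad q=2^b,\qquad Q=4q,\qquad p=q^e/2,\qquad J=\{0,\dots,q-1\}^\tau,\qquad n=|J|.$$

Since $1\le e\le\tau$, we have $p\le n/2$. Also $n\ge16$.

The root of the tree has height $L$. A node of height $i\ge1$ has one child of height $i-1$ for each *step* $(k,j)$, where $0\le k<p$ and $j\in J$. The opponent will choose $k$ and the learner will choose $j$.

For $0\le k<p$, let $\chi(k)\in J$ be the vector of base-$q$ digits of $k$. Write $\psi=\psi_{e,bL}$. For $\xi\in\mathbf Z^\tau$ and $0\le\Lambda<p^L$ define

$$\Phi(\xi)=\Big(\xi;\,-\sum_m\xi_m,0,\dots,0\Big),\qquad \Psi(\Lambda)=\big(0;\,\psi(\Lambda),0,\dots,0\big),$$

where the semicolon separates head from tail. The node $h$ reached by the steps $(k_L,j_L),\dots,(k_\ell,j_\ell)$ is encoded by

$$g(h)=\Phi(\xi)+\Psi(\Lambda),\qquad \xi=\sum_{i=\ell}^L\big(Q^ij_i-Q^{i-1}\chi(k_i)\big),\qquad \Lambda=\sum_{i=\ell}^Lp^{i-1}k_i .\tag{2}$$

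We will repeatedly use the inequality

$$(q-1)(1+Q+\dots+Q^{i-1})<qQ^{i-1}.\tag{3}$$

By (3), the components of $\xi$ have magnitude less than $qQ^L$. Those of $\psi(\Lambda)$ are less than $q^L$. Hence all components of $g(h)$ have magnitude less than $B=dqQ^L$.

**Lemma 4.1** *Let $h\ne h'$ be nodes of the same height with $g(h)\succeq g(h')$. At the node where their paths from the root separate, the two paths take steps $(k,j)$ and $(k',j)$ with the same $j$ and with $k>k'$. Moreover, these are not the last steps of the paths.*

*Proof.* Use primes for the quantities belonging to $h'$, and let $\Delta=\xi-\xi'$. Comparing heads gives $\Delta\ge0$ componentwise. Comparing tails then gives $\Lambda\ge\Lambda'$ and

$$\sum_m\Delta_m\le\psi(\Lambda)_1-\psi(\Lambda')_1.\tag{4}$$

If $\Lambda=\Lambda'$, then $k_i=k_i'$ for all $i$, and $\Delta=0$ by (4). Uniqueness of base-$Q$ expansions gives $j_i=j_i'$ for all $i$, so $h=h'$. Hence $\Lambda>\Lambda'$.

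Let $i$ be the largest index with $k_i\ne k_i'$. Then $k_i>k_i'$. Since $p$ is a power of two, the terms with indices above $i$ cancel on the right side of (4). That side is therefore at most

$$\psi(\Lambda\bmod p^i)_1<\frac{p^i}{q^{(e-1)L}}\le q^i\le qQ^{i-1}.$$

So every component of $\Delta$ lies in $[0,qQ^{i-1})$. Now

$$\sum_{m=\ell}^LQ^m(j_m-j_m')=\Delta+\sum_{m=\ell}^iQ^{m-1}\big(\chi(k_m)-\chi(k'_m)\big).\tag{5}$$

By (3), every component of the right side has magnitude less than $2qQ^{i-1}$.

Suppose that $j_m\ne j_m'$ for some $m\ge i$, and take the largest such $m$. By (3), some component of the left side of (5) then has magnitude greater than $Q^m-qQ^{m-1}\ge3qQ^{i-1}$. This is impossible. Thus the paths separate at index $i$, and $j_i=j_i'$.

Finally, if $i=\ell$, then $\Delta=-Q^{i-1}(\chi(k_i)-\chi(k_i'))$. Since $k_i>k_i'$, some digit of $k_i$ exceeds the corresponding digit of $k_i'$. This contradicts $\Delta\ge0$. ∎

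### 4.2 The decision problem

Give every internal node $\nu$ a sequence of $p$ distinct *keys* $z_\nu(0),\dots,z_\nu(p-1)\in J$. A node is *safe* if every step on its path has the form $(k,z_\nu(k))$, where $\nu$ is the node from which the step is taken. A node $h$ is *exposed* if there is no safe node $h'$ of the same height with $g(h)\succeq g(h')$.

The problem consists of stages $i=L,\dots,1$. The nodes of the tree are not states: all nodes of height $i$ share the states of stage $i$. Each stage has three parts.

1. At a state with one action, the opponent chooses $k$. The reinforcement is $\Phi(-Q^{i-1}\chi(k))+\Psi(p^{i-1}k)$, from which $k$ can be read.
2. At $\tau b$ consecutive states with two actions, the learner chooses the bits of $j$. Each bit contributes its share of the total reinforcement $\Phi(Q^ij)$.
3. At a state with one action, the opponent either *passes* or *challenges*.

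By the additivity of $\psi$, the reinforcement accumulated on reaching part 3 is $g(h)$, where $h$ is the current node, of height $i-1$.

A pass leads to the next stage with reinforcement zero. In the last stage it instead ends the trial with reinforcement $(B,\dots,B)$, so the trial succeeds.

For a challenge, the opponent selects the code $u$ of any exposed node of height $i-1$. The reinforcement is

$$-u-(1,\dots,1;\,0,\dots,0,1).$$

The learner then enters a chain of $\tau$ two-action states, common to all stages, in which it names either one head component or the whole tail. The trial ends with reinforcement $2B+1$ in every component not named, and zero in those named.

The components not named end up nonnegative. A named head component meets its threshold exactly when it is larger in $g(h)$ than in $u$. A named tail is lexicographically nonnegative exactly when the tail of $g(h)$ exceeds that of $u$. Therefore

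$$\text{the learner can survive the challenge if and only if } u\not\succeq g(h).\tag{6}$$

The policy that answers $k$ at node $\nu$ by $z_\nu(k)$ visits only safe nodes. By (6) and the definition of an exposed node, it survives every challenge. So $0$ is attainable. On the other hand, at an exposed node $h$ the opponent can force a failure by choosing $u=g(h)$.

The problem has $S=L(\tau b+2)+\tau$ states, each with at most two transitions. All reinforcements are integer vectors whose components have magnitude at most $2B+1\le dQ^{L+1}$.

### 4.3 The opponent

Draw the key sequences independently and uniformly at random. The opponent keeps a counter $\kappa(\nu)$ for every internal node, initially zero, and marks certain nodes as *finished*. Initially no node is finished.

As long as the root is unfinished, the opponent chooses $k=\kappa(\nu)$ at the current node $\nu$. Let the learner's answer $j$ lead to the child $h$. The opponent applies the first of the following rules that fits.

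- (i) If $j=z_\nu(k')$ for some $k'<k$, or if $h$ is finished, challenge with $u=g(h)$.
- (ii) If $h$ is not a leaf, pass.
- (iii) Mark the leaf $h$ as finished. Pass if $j=z_\nu(k)$, and otherwise challenge with $u=g(h)$.

Whenever the child of $\nu$ with step $(\kappa(\nu),j)$ becomes finished, the opponent *tests* whether $j=z_\nu(\kappa(\nu))$. A positive answer is a *hit*, and it increases $\kappa(\nu)$ by one. When $\kappa(\nu)$ reaches $p$, the node $\nu$ becomes finished and is in turn tested at its parent, if it has one. After the root is finished, the opponent always chooses $k=0$ and passes.

We must check that the challenges are legal, that is, that every challenged node $h$ is exposed.

First, the last step of $h$ satisfies $j\ne z_\nu(k)$. This is explicit in (iii). In the first case of (i) it holds because the keys are distinct. In the second case of (i) it holds because a hit would already have increased the counter. So $h$ is not safe.

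Now suppose that $g(h)\succeq g(h')$ for a safe node $h'$ of the same height. By Lemma 4.1, the two paths separate before their last steps, at some node $\mu$, with steps $(k_*,j_*)$ and $(k_*',j_*)$ where $k_*'<k_*$. Since $h'$ is safe, $j_*=z_\mu(k_*')$. But then rule (i) applied at $\mu$, and the trial would never have reached $h$.

Thus all challenges are legal, and by (6) each one causes a failure.

### 4.4 Counting the failures

Until the root is finished, every trial either fails or finishes a leaf. If the root stays unfinished with positive probability, the expected number of failures is therefore infinite. So assume that it is finished almost surely.

Let $F_i$ be the final number of finished nodes of height $i$, so that $F_L=1$. Let $H_i$ be the number of hits at nodes of height $i$. Exactly $F_{i-1}$ tests are made at these nodes, and $H_i\ge pF_i$.

The course of play depends on the keys only through the answers to the tests. In particular, the keys used in rule (i) have been identified by earlier hits. Condition on the learner's random choices and on all earlier answers, and consider a test of $z_\nu(k)$ that follows $f$ negative tests of the same key. The key is uniform on the remaining $n-k-f$ values.

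If $f<n/4$, then, since $k<n/2$, the test is a hit with probability at most $4/n$. A hit with $f\ge n/4$ is preceded by at least $n/4$ tests of its own key, so there are at most $4F_{i-1}/n$ such hits. Adding the two cases gives

$$p\,\mathbf E F_i\le\mathbf E H_i\le\frac8n\,\mathbf E F_{i-1}.\tag{7}$$

Since $pn/8=q^D/16$, it follows that $\mathbf EF_0\ge(q^D/16)^L$. Every finished leaf that is not a hit causes a failure. By (7) and $n\ge16$, the expected number of failures is at least

$$\mathbf EF_0-\mathbf EH_1\ \ge\ \tfrac12\,\mathbf EF_0\ \ge\ 2^{DbL-4L-1}.$$

This is an average over the keys, so the bound also holds for some fixed choice of keys.

It remains to choose the parameters. Let $\lambda=\log_2(K/d)\ge36$, and take $b=\lfloor\sqrt\lambda\rfloor-2$ and $L=\lfloor\sqrt\lambda\rfloor-1$. Then $b\ge4$ and $(b+2)(L+1)\le\lambda$. Consequently $dQ^{L+1}\le K$ and $S\le\tau\lambda$. Finally,

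$$bL\ge\lambda-5\sqrt\lambda,\qquad 4L+1\le4\sqrt\lambda\le2D\sqrt\lambda .$$

The expected number of failures is thus at least $2^{D(\lambda-7\sqrt\lambda)}$, which proves Theorem 2.1. ∎

## 5 Conclusions

For acyclic maximin problems with a known attainable aspiration level, opponent-selected integer reinforcements, two actions and logarithmically many states, we have determined how the number of failures grows with the range $K$. Up to a factor $K^{o(1)}$, each thresholded criterion costs a factor $K^2$, until the cost $K^d$ of recording all outcomes is reached. Learning the model has the optimal exponent when at least half of the criteria have thresholds. Without thresholds the dependence on $K$ and $d$ can be removed altogether, although optimistic ARTDP does not remove it.

Several questions remain. We have not determined the factor $K^{o(1)}$ or the best dependence on the number of states. We know no efficient way to draw a uniformly random live table. Finally, our upper bound uses the additivity of returns, and we do not know whether a polynomial bound holds for arbitrary monotone reinforcement propagation over a totally ordered return space.

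## Appendix

Here we complete the proof of Theorem 2.2(b). For a family $\mathcal L$ of subsets of a finite set, let $\Pi(m)$ be the largest number of distinct intersections of its members with a set of at most $m$ points. We use the following form of the $\epsilon$-net theorem [Haussler and Welzl, 1987, Blumer et al., 1989].

*For any probability distribution and any $m\ge8/\epsilon$, the probability that $m$ independent samples all miss some member of $\mathcal L$ of measure greater than $\epsilon$ is at most $2\,\Pi(2m)\,2^{-\epsilon m/2}$.*

**A family containing every live set.** Fix the problem. Form a graph whose vertices are a sink and the reachable pairs $(x,s)$ with $x\in X\cup\{\bot\}$. The number $V$ of vertices is at most $3N$. Given a table, each link of the action it selects at $(x,s)$ gives an arc to the pair reached by that link. Every pair $(\bot,s)$ has an arc to the sink.

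Let $\theta$ be a real vector with one weight for each link and two further weights. The first of these is put on the arcs from $(\bot,s)$ for which $s$ meets the thresholds, and the second on the other arcs into the sink. The dimension of $\theta$ is at most $M+2$. Let $L_\theta$ be the set of tables for which every path from the start to the sink has nonnegative weight, and let $\mathcal L$ be the family of all the sets $L_\theta$.

At any time, the set of live tables belongs to $\mathcal L$. Indeed, for small $\eta>0$ the linear map $\phi(y)=\sum_i\eta^iy_i$ preserves the lexicographic signs of any given finite set of vectors. Choose $\eta$ so that it preserves the sign of the stored tail sum minus $c_{\rm tail}$ for every path of seen links. Then assign the weights in the following order.

1. A seen link gets the image under $\phi$ of its stored tail, and the first terminal weight is $-\phi(c_{\rm tail})$.
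2. The second terminal weight is so negative that every path of seen links that misses a threshold has negative weight.
3. Unseen links get a weight so large that every path containing one has nonnegative weight.

The negative paths are now exactly the refuting trials.

**The size of the family.** Fix $m$ tables. For each of them, let $W_0$ be the matrix of arc weights, with $+\infty$ for missing arcs and a loop of weight zero at the sink. Define

$$W_{i+1}(u,w)=\min_z\{W_i(u,z)+W_i(z,w)\}.$$

Paths from the start to the sink have at most $S+1$ arcs. So after $I=\lceil\log_2(S+1)\rceil$ rounds, the entry from the start to the sink is the least path weight. Which entries are finite does not depend on $\theta$.

Any $F$ linear forms on $\mathbf R^k$ have at most $\sum_{i\le k}2^i\binom Fi\le(2F+1)^k$ sign patterns. This follows from the usual recursion $f(F,k)\le f(F-1,k)+2f(F-1,k-1)$ for the faces of a hyperplane arrangement.

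Suppose that on some region of parameters all finite entries of the $m$ matrices $W_i$ are fixed linear forms. Split the region according to the signs of the at most $mV^4$ differences between competing sums. On each part, the finite entries of all the matrices $W_{i+1}$ are again fixed linear forms. After $I$ rounds, one more split decides which of the $m$ tables lie in $L_\theta$. Hence

$$\Pi(m)\le(2mV^4+1)^{(M+2)(I+1)} .$$

We can therefore choose $m\ge16$ with $m=O(M\log^2(2MN))$ and $2\,\Pi(2m)2^{-m/4}\le1/2$.

**Halving.** Divide the draws into epochs. If the live set at the first draw of an epoch is $L_0$, the next epoch begins with the first draw at which at most $|L_0|/2$ tables are live. The live set is never empty, so there are at most $N\log_2A+1$ epochs.

Within an epoch, generate the draws from a sequence of independent uniform elements of $L_0$, discarding those that are no longer live. Cut this sequence into blocks of length $m$. Call a block *good* if it meets every member of $\mathcal L$ that contains more than half of $L_0$. The blocks are independent, and by the $\epsilon$-net theorem each is good with probability at least $1/2$. Goodness does not depend on the opponent's play during the epoch.

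No draw of the epoch can pass beyond a good block. If it did, every table in that block would have been discarded or would have failed, so none of them would be live. But the current live set belongs to $\mathcal L$ and contains more than half of $L_0$, so it meets the block.

The expected number of draws in an epoch is therefore at most $2m$, conditionally on the past. Each draw accounts for at most one failure. The expected total number of failures is at most $2m(N\log_2A+1)$, as required. ∎

## References

A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

A.G. Barto, S.J. Bradtke, and S.P. Singh. Learning to act using real-time dynamic programming. *Artificial Intelligence*, 72:81–138, 1995.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M.K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36:929–965, 1989.

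K. Chatterjee, L. Doyen, T.A. Henzinger, and J.-F. Raskin. Generalized mean-payoff and energy games. In *Proc. of FSTTCS*, 2010.

V. Conitzer and T. Sandholm. BL-WoLF: A framework for loss-bounded learnability in zero-sum games. In *Int. Conf. on Machine Learning*, 2003.

Z. Gábor, Zs. Kalmár, and Cs. Szepesvári. Multi-criteria reinforcement learning. In *Int. Conf. on Machine Learning*, 1998. Revised 2004.

P.W. Goldberg and M.R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

D. Haussler and E. Welzl. $\epsilon$-nets and simplex range queries. *Discrete and Computational Geometry*, 2:127–151, 1987.

M. Heger. Consideration of risk in reinforcement learning. In *Int. Conf. on Machine Learning*, 1994.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

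J. Liu, H. Luo, L.J. Ratliff, and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.

N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM*, 30:852–865, 1983.

M. Saks and A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. In *Proc. of FOCS*, 1986.

J. Skalse, L. Hammond, C. Griffin, and A. Abate. Lexicographic multi-objective reinforcement learning. In *Proc. of IJCAI*, 2022.

A. Tercan and V.S. Prabhu. Thresholded lexicographic ordered multiobjective reinforcement learning. arXiv:2408.13493, 2024.

Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. In *Int. Conf. on Machine Learning*, 2021.

P. Vamplew, R. Dazeley, A. Berry, R. Issabekov, and E. Dekker. Empirical evaluation methods for multiobjective reinforcement learning algorithms. *Machine Learning*, 84:51–80, 2011.

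T. Yu, Y. Tian, J. Zhang, and S. Sra. Provably efficient algorithms for multi-objective competitive RL. In *Int. Conf. on Machine Learning*, 2021.
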